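\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\FedOT}{\texttt{FedOT}}

\title{\textbf{How Much Do Labels Help Transport Alignment?\\ Minimax Rates for Personalized Federated Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In transport-based personalized federated learning, each client moves its features to a common domain, where one predictor serves all clients. Farnia, Reisizadeh, Pedarsani and Jadbabaie introduced this model together with the \FedOT{} method, and asked for information-theoretic lower bounds. We determine the minimax excess squared loss in a nonparametric version of their model. The features have densities bounded above and below on a cube, the maps are bi-Lipschitz optimal transport maps acting on blocks of $b$ coordinates, and the predictor is $\beta$-H\"older at length scale $1/L$. Our bounds match up to constants in the number $n$ of clients, the local sample size $m$, and $L$. For Lipschitz predictors, the error that remains as $n\to\infty$ is the Ajtai--Koml\'os--Tusn\'ady matching rate for $m/L^b$ points. A client's labels can improve the order of this error when $b\le2$, and cannot when $b\ge3$. For $b=1$ and fixed $L$, they reduce it from $m^{-\beta}$ to $m^{-2\beta/(1+\beta)}$. We also show that \FedOT{}, solved exactly with the $1$- or $2$-Wasserstein cost, can miss the benefit of the labels. In one dimension, with Lipschitz constant a small multiple of $m^{1/4}$, its error is at least of order $m^{-1/2}$ for every $n\ge2$ and every penalty weight. This is the rate of local training, whereas $m^{-3/4}$ is attainable with enough clients.
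\end{abstract}

\section{Introduction}

Federated learning \cite{mcmahan} lets many clients train a model together. The clients often measure the same phenomenon in different ways, for instance with differently calibrated sensors, so a predictor that suits one client may fail at another. Personalized methods respond by giving every client its own predictor. Such a method is useful to the extent that it beats local training, in which each client learns alone.

Farnia, Reisizadeh, Pedarsani and Jadbabaie \cite{fedot} proposed to model this heterogeneity by transport. Client $i$ has an unknown invertible map $\psi_i$ that sends its features to a common distribution, and its best predictor is $f\circ\psi_i$ for a shared function $f$. Their method, \FedOT{}, fits $f$ and the maps together by adding $\lambda$ times a multi-marginal transport cost to the training loss. For $n$ clients with $m$ samples each, their generalization bound has terms of order $(mn)^{-1/2}$, $\lambda m^{-1/2}$ and $1/\lambda$, up to complexity and logarithmic factors. They infer that pooling pays off when the predictor class is much richer than the transport class. They leave open the development of information-theoretic lower bounds for learning in this model.

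The model has a feature that makes this question delicate: a client has two sources of information about its map. Its features must be carried to the common distribution, and its labels must agree with the shared predictor. The theory of transport map estimation uses the first source, and the theory of multi-task learning uses the second. We ask what the two achieve together, and whether a Wasserstein penalty combines them well.

We answer the first question up to constants when the densities are bounded above and below, $f$ is H\"older, and the maps are bi-Lipschitz optimal transport maps on blocks of $b$ coordinates. The two sources turn out to act at different scales. A displacement of size $\delta$ and frequency $k$ changes the feature density by about $k\delta$. It changes an $L$-Lipschitz prediction by up to $L\delta$. The labels therefore determine the frequencies below $L$, and the features determine those above $L$. What remains is the error of a matching problem inside a cell of side $1/L$. This is an improvement exactly in the dimensions where low frequencies matter for matching, namely $b=1$ and $b=2$.

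A Wasserstein penalty, in contrast, charges for the size of a displacement whatever its frequency. A small weight $\lambda$ lets the maps fit label noise at high frequencies, and a large weight makes them fit sampling noise in the features at low frequencies. We prove, in a one-dimensional example, that no weight avoids both effects. Our contributions, all within the model of Section~\ref{sec:setting}, are the following.
\begin{itemize}\setlength\itemsep{0em}
\item We find the minimax risk as a function of $m$, $n$ and $L$, with no logarithmic gap (Theorem~\ref{thm:main}). This also gives the number of clients at which federation stops helping.
\item We compare a labeled and an unlabeled client who both know the shared quantities. The labels can gain a power of $m$ for $b=1$, a logarithmic factor for $b=2$, and only a constant for $b\ge3$ (Theorem~\ref{thm:labels}).
\item We show that invertibility alone is not enough. With arbitrary bi-Lipschitz maps in dimension at least two, local training is rate optimal for every $n$ (Proposition~\ref{prop:twist}).
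\item We show that exact \FedOT{} in one dimension loses a factor of order $L$ when there are many clients and $L\le cm^{1/4}$ (Theorem~\ref{thm:fedot}).
\end{itemize}

\textbf{Related Work on Personalization and Multi-task Learning.} Bounds that split into a shared term, paid once, and a personal term, paid by each task, go back to Baxter \cite{baxter}; see also \cite{maurer,tripuraneni}. Their personal term is governed by the complexity of the whole personal class, because they do not use the information in the feature distribution. Minimax rates for personalization when the clients' parameters are close appear in \cite{chen}. Transport-based alignment is used for domain adaptation in \cite{courty} and for federated learning in \cite{fedot,rakoto,berardini}. Cao et al.\ \cite{cao} study the sample complexity of transfer learning through optimal transport. To our knowledge, the rate in Theorem~\ref{thm:main} and the improvement due to labels are new.

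\textbf{Related Work on Matching and Transport Map Estimation.} The logarithm in planar matching was discovered by Ajtai, Koml\'os and Tusn\'ady \cite{akt}. We use its explanation through a negative Sobolev norm \cite{ast,bobkov}. The closest statistical results are those of H\"utter and Rigollet \cite{hutter} and Manole et al.\ \cite{manole}, who estimate smooth transport maps from unlabeled samples. The unlabeled half of Theorem~\ref{thm:labels} is essentially the rate of those works composed with a H\"older function, and we include it as a benchmark. Proposition~\ref{prop:stable} is a variant of their stability bounds. The recent paper \cite{snapshots} compares paired and unpaired observations of a transport map, whereas our labels are noisy scalar responses. We also use Barron's complexity regularization \cite{barron}, quantization in the manner of reverse water-filling \cite{cover}, and the van Trees inequality \cite{gill}.

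\section{Transport Maps from Corrected Samples}\label{sec:ot}

This section shows that a short message can improve a transport map estimated from samples. In Section~\ref{sec:model}, the labels will select the message.

Fix integers $b\mid d$ and constants $\kappa\ge2$ and $\beta\in(0,1]$. The constants in $\lesssim$ and $\asymp$, and those written $c$ or $C$, depend only on $d$, $\kappa$ and $\beta$. We assume $m\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm under Lebesgue measure on a unit cube. The order of the squared $2$-Wasserstein cost of matching $s$ uniform points in $[0,1]^b$ is
\[
\rho_1(s)=\frac1s,\qquad \rho_2(s)=\frac{\log(e+s)}{s},\qquad \rho_b(s)=s^{-2/b}\quad(b\ge3).
\]

Let $\cT_b$ be the set of $\kappa$-Lipschitz bijections of $[0,1]^b$ that are gradients of $\kappa^{-1}$-strongly convex functions. These are optimal transport maps for the quadratic cost, and their inverses are $\kappa$-Lipschitz. Let $\cQ_b$ be the set of probability densities on $[0,1]^b$ with values in $[\kappa^{-1},\kappa]$. The \emph{source density} of a pair $(T,q)\in\cT_b\times\cQ_b$ is $p=(q\circ T)\det\nabla T$. It is the density that $T$ pushes forward to $q$, and it satisfies $p\asymp1$.

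Let $(e_k)_{k\in\Z_{\ge0}^b}$ be the orthonormal cosine basis, with $e_k(x)$ proportional to $\prod_l\cos(\pi k_lx_l)$. Write $|k|=\max_lk_l$. We identify a density $p$ with its coefficients $p_k=\int pe_k$ for $k\ne0$, and put
\[
\|v\|_{-1}^2=\sum_{k\ne0}\frac{v_k^2}{|k|^2}.
\]

\begin{prop}\label{prop:stable}
If $(T,q)$ and $(T',q')$ in $\cT_b\times\cQ_b$ have source densities $p$ and $p'$, then
\[
\|T-T'\|_2\lesssim\|p-p'\|_{-1}+\|q-q'\|_{-1}.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

Given two coefficient sequences $\tilde p$ and $\tilde q$, choose a pair $(T',q')$ that minimizes $\|p'-\tilde p\|_{-1}+\|q'-\tilde q\|_{-1}$ to within $1/m$, and set $\mathsf T(\tilde p,\tilde q)=T'$. Searching through a fixed countable dense set makes this choice measurable. By Proposition~\ref{prop:stable} and the triangle inequality, every pair $(T,q)$ satisfies
\begin{equation}\label{eq:plug}
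\|\mathsf T(\tilde p,\tilde q)-T\|_2\lesssim\|\tilde p-p\|_{-1}+\|\tilde q-q\|_{-1}+1/m .
\end{equation}

We now define the messages. For an integer $K\ge1$ let $I_K=\{k:1\le|k|\le K\}$. For $a\in\Z^{I_K}$ and $\tau>0$, define a sequence supported on $I_K$ and a code length by
\[
v^{K,\tau}(a)_k=a_k\,\frac{\tau|k|}{K},\qquad \Delta(a)=\sum_{k\in I_K}\log\bigl(3(1+|a_k|)^2\bigr).
\]
Since $\sum_{j\in\Z}(1+|j|)^{-2}<3$, we have $\sum_ae^{-\Delta(a)}\le1$. Given $\lfloor m/2\rfloor$ independent samples from $p$, let $\hat p_k$ be the sample mean of $e_k$ for $1\le|k|\le m^{1/b}$, and zero for larger $|k|$. Finally, put
\[
D(K)=K^{-2}\rho_b(m/K^b).
\]

\begin{prop}\label{prop:code}
Let $(T,q)\in\cT_b\times\cQ_b$ have source density $p$, and let $K\ge1$ be an integer.
\begin{enumerate}\setlength\itemsep{0em}
\item[(i)] $\E\|\hat p-p\|_{-1}^2\lesssim\rho_b(m)$.
\item[(ii)] If $K^b\le m$, there is $a\in\Z^{I_K}$, depending on $p$ and the sample, such that
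\[
\E\,\Delta(a)\lesssim K^b\qquad\text{and}\qquad \E\bigl\|\hat p+v^{K,m^{-1/2}}(a)-p\bigr\|_{-1}^2\lesssim D(K).
\]
\item[(iii)] There is $a\in\Z^{I_K}$ with $\Delta(a)\lesssim K^b$ and $\|v^{K,K^{-b/2}}(a)-q\|_{-1}\lesssim1/K$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

The quantity $D(K)$ is the cost of matching $m/K^b$ points in a cube of side $1/K$. Part (ii) thus says that a constant number of bits for each such cube replaces the global matching error by the local one.

\section{Personalized Learning with Corrected Maps}\label{sec:model}

\subsection{The Statistical Model}\label{sec:setting}

Split the $d$ coordinates into $d/b$ blocks of size $b$. Let $\Psi_b$ be the set of maps of $[0,1]^d$ that apply an element of $\cT_b$ to each block. For $L\ge1$, let
\[
\cF_L=\bigl\{f:[0,1]^d\to[0,1]\ :\ |f(z)-f(z')|\le(L\|z-z'\|)^\beta\text{ for all }z,z'\bigr\}.
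\]
An instance consists of a common distribution $Q$ with density in $\cQ_d$, a function $f\in\cF_L$, and maps $\psi_1,\dots,\psi_n\in\Psi_b$. All of these are unknown. For $i\le n$ and $j\le m$, independently,
\[
Z_{ij}\sim Q,\qquad Y_{ij}\mid Z_{ij}\sim\mathrm{Bernoulli}\bigl(f(Z_{ij})\bigr),\qquad X_{ij}=\psi_i^{-1}(Z_{ij}).
\]
Client $i$ observes the pairs $(X_{ij},Y_{ij})$. Its feature distribution $P_i$ has a density of order one. The law of $(\psi_i(X_{ij}),Y_{ij})$ does not depend on $i$, which is the assumption of \cite[Section 3.1]{fedot}. We measure predictors $g_1,\dots,g_n$ by their average excess squared loss
\[
R(g_{1:n})=\frac1n\sum_{i=1}^n\int\bigl(g_i-f\circ\psi_i\bigr)^2\,dP_i .
\]
The minimax risk is $R^*=\inf\sup\E R(\hat g_{1:n})$. The supremum is over instances, and the infimum is over all estimators based on the pooled data.

\begin{remark}
For $b=1$, each feature undergoes its own increasing recalibration. This is a nonparametric analogue of the diagonal shifts in the experiments of \cite{fedot}. The case $b=3$ can describe a change of color at each pixel, and $b=d$ imposes no block structure.
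\end{remark}

\subsection{Selecting the Corrections by Their Training Loss}\label{sec:estimator}

Put $s=m/L^b$. We define the estimator when $s\ge1$ and $mn\ge L^d$; otherwise a constant predictor will be rate optimal. Set
\begin{equation}\label{eq:tuning}
\varepsilon=\Bigl(\frac{L^d}{mn}\Bigr)^{\frac{\beta}{2\beta+d}},\qquad K_0=\lceil L\varepsilon^{-1/\beta}\rceil,\qquad K=\bigl\lfloor(m/t)^{1/b}\bigr\rfloor,\qquad t=\begin{cases}s^{2\beta/(1+\beta)},&b=1,\\ s^\beta,&b\ge2.\end{cases}
\end{equation}
Since $1\le t\le m$, we have $1\le K^b\le m$. Fix an $\varepsilon$-net $\mathcal N$ of $\cF_L$ in the supremum norm, consisting of $[0,1]$-valued functions, with $\log|\mathcal N|\lesssim K_0^d$ \cite{kt}. Client $i$ uses its first $\lfloor m/2\rfloor$ feature vectors to compute the coefficients $\hat p_{il}$ of each block $l$.

A candidate $\omega$ consists of a function $\tilde f\in\mathcal N$, a shared vector $a_l\in\Z^{I_{K_0}}$ for each block, and a personal vector $a_{il}\in\Z^{I_K}$ for each client and block. Its predictors are $g_i^\omega=\tilde f\circ\tilde\psi_i$, where $\tilde\psi_i$ acts on block $l$ by
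\[
\mathsf T\bigl(\hat p_{il}+v^{K,m^{-1/2}}(a_{il}),\ v^{K_0,K_0^{-b/2}}(a_l)\bigr).
\]
Its code length is $\Delta(\omega)=\log|\mathcal N|+\sum_l\Delta(a_l)+\sum_{i,l}\Delta(a_{il})$. The estimator selects a candidate with the remaining data:
\begin{equation}\label{eq:estimator}
\hat\omega\in\arg\min_\omega\ \sum_{i=1}^n\sum_{j>m/2}\bigl(Y_{ij}-g_i^\omega(X_{ij})\bigr)^2+8\Delta(\omega).
\end{equation}
In this way the labels adjust only the frequencies up to $K$ of each client's feature density.

\section{Minimax Rates and the Limits of \FedOT{}}

\subsection{Minimax Rates}

Define
\[
r(s)=\begin{cases}s^{-2\beta/(1+\beta)},&b=1,\\[2pt] \bigl(\log(e+s)/s\bigr)^\beta,&b=2,\\[2pt] s^{-2\beta/b},&b\ge3.\end{cases}
\]
For Lipschitz predictors, that is, for $\beta=1$, this is the matching rate $\rho_b(s)$.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:setting}, for all $n\ge1$, $m\ge2$ and $L\ge1$,
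\[
R^*\asymp\min\Bigl\{1,\ \Bigl(\frac{L^d}{mn}\Bigr)^{\frac{2\beta}{2\beta+d}}+r\Bigl(\frac m{L^b}\Bigr)\Bigr\}.
\]
When $m\ge L^b$ and $mn\ge L^d$, the estimator \eqref{eq:estimator} attains this rate.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The first term is the classical regression rate \cite{stone} for $mn$ identically distributed samples. The second is the price of personalization, and additional clients do not reduce it.

\begin{ex}
Let $\beta=1$, $b=d$ and $s=m/L^d\ge1$. Then $R^*\asymp(ns)^{-2/(d+2)}+\rho_d(s)$. The clients do as well as if all maps were known precisely when $n\lesssim n^*$, where
\[
n^*=s^{1/2}\quad(d=1),\qquad n^*=s/\log^2(e+s)\quad(d=2),\qquad n^*=s^{2/d}\quad(d\ge3).
\]
Here each client's map is, like $f$, an unknown Lipschitz function of $d$ variables. Full pooling is therefore possible without the small transport class that the sufficient condition of \cite{fedot} calls for.
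\end{ex}

The next theorem isolates the contribution of the labels.

\begin{theorem}\label{thm:labels}
Consider a single client in the model of Section~\ref{sec:setting} who is told $f$ and $Q$. Its minimax risk is of order
\[
\min\{1,\,r(m/L^b)\}\quad\text{with $m$ labeled samples},\qquad \min\{1,\,(L^2\rho_b(m))^\beta\}\quad\text{with $m$ unlabeled samples}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:labels}.
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
 & $b=1$ & $b=2$ & $b\ge3$\\
\midrule
Unlabeled samples & $L^2/m$ & $L^2\log(e+m)/m$ & $L^2m^{-2/b}$\\
Labeled samples & $L/m$ & $L^2\log(e+m/L^2)/m$ & $L^2m^{-2/b}$\\
\bottomrule
\end{tabular}
\caption{The rates of Theorem~\ref{thm:labels} for $L$-Lipschitz predictors. Each entry is capped at one.}
\end{table}

\begin{ex}
Let $d=1$, $L=1$ and $\beta=1/2$. Local training has risk of order $m^{-1/2}$, by Theorem~\ref{thm:main} with $n=1$. A client who knows $f$ and $Q$ but aligns without labels also has risk of order $m^{-1/2}$. Using labels and alignment together gives $m^{-2/3}$ as soon as $n\ge m^{1/3}$.
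\end{ex}

These gains need more than invertibility of the maps. A map that preserves volume leaves no trace in a uniform feature distribution, which leads to the following result.

\begin{prop}\label{prop:twist}
Let $d\ge2$, and replace $\Psi_b$ by the set of all bijections of $[0,1]^d$ that are $\kappa$-Lipschitz and have a $\kappa$-Lipschitz inverse. Then $R^*\asymp\min\{1,(L^d/m)^{2\beta/(2\beta+d)}\}$ for every $n$, and local training attains this rate.
\end{prop}
\begin{proof}
See Appendix~\ref{app:twist}.
\end{proof}

\subsection{A Lower Bound for Wasserstein Penalties}

Let $\hat P_i$ be the empirical feature distribution of client $i$. For $\nu\in\{1,2\}$, put
\[
\cW_\nu(\bar\psi_{1:n})=\inf_\mu\Bigl(\frac1n\sum_{i=1}^nW_\nu^\nu\bigl(\mu,(\bar\psi_i)_\#\hat P_i\bigr)\Bigr)^{1/\nu},
\]
where $W_\nu$ is the Wasserstein distance and $\mu$ ranges over probability measures. Up to normalization, $\cW_\nu^\nu$ is the multi-marginal cost of \cite[Proposition 1 and Examples 1 and 2]{fedot}. With squared loss and the correctly specified classes, \FedOT{} solves
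\begin{equation}\label{eq:fedot}
\min_{\bar f\in\cF_L,\ \bar\psi_1,\dots,\bar\psi_n\in\Psi_b}\ \frac1{mn}\sum_{i,j}\bigl(Y_{ij}-\bar f(\bar\psi_i(X_{ij}))\bigr)^2+\lambda\,\cW_\nu^\nu(\bar\psi_{1:n}).
\end{equation}

\begin{theorem}\label{thm:fedot}
Let $d=b=\beta=1$. There is $c>0$, depending only on $\kappa$, such that whenever $n\ge2$ and $1\le L\le cm^{1/4}$, some instance has the following property. With probability at least $1/2$, simultaneously for all $\lambda\ge0$ and $\nu\in\{1,2\}$, every minimizer of \eqref{eq:fedot} satisfies
\[
R(\bar f\circ\bar\psi_1,\dots,\bar f\circ\bar\psi_n)\ge c\,L^2/m .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fedot}.
\end{proof}

The minimax risk in this setting is of order $L/m$ once $n\ge\sqrt{m/L}$, so \FedOT{} loses a factor of order $L$. At $L=cm^{1/4}$ the lower bound is of order $m^{-1/2}$, which is the rate of local training. The estimator \eqref{eq:estimator} achieves $m^{-3/4}$ there when $n\ge m^{3/8}$.

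\begin{remark}
The proof constructs one solution whose training loss is smaller, and whose transport cost is no larger, than those of every accurate solution. It therefore covers a weight $\lambda$ chosen from the data, as well as the constrained form of \FedOT{}. It does not cover restricted classes of dual potentials or early stopping.
\end{remark}

\section{Conclusion}

We have supplied the lower bounds requested in \cite{fedot}, measured in excess risk, for a nonparametric version of their model, together with matching upper bounds. The optimal procedure takes the coarse part of each client's map from its labels and the fine part from its features. Exact \FedOT{} with a Wasserstein cost can be worse by a power of the sample size. Our estimator searches a very large set and needs to know $L$ and $\beta$. It remains open to reach the same rates efficiently and adaptively, perhaps by removing the low frequencies from the dual potentials of \FedOT{}.

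{\small
\begin{thebibliography}{99}\setlength\itemsep{0em}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' \emph{AISTATS}, 2017.
\bibitem{fedot} F. Farnia, A. Reisizadeh, R. Pedarsani and A. Jadbabaie, ``An optimal transport approach to personalized federated learning,'' arXiv:2206.02468, 2022.
\bibitem{baxter} J. Baxter, ``A model of inductive bias learning,'' \emph{J. Artif. Intell. Res.}, vol. 12, 2000.
\bibitem{maurer} A. Maurer, M. Pontil and B. Romera-Paredes, ``The benefit of multitask representation learning,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{tripuraneni} N. Tripuraneni, M. I. Jordan and C. Jin, ``On the theory of transfer learning: The importance of task diversity,'' \emph{NeurIPS}, 2020.
\bibitem{chen} S. Chen, Q. Zheng, Q. Long and W. J. Su, ``Minimax estimation for personalized federated learning: An alternative between FedAvg and local training?'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
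\bibitem{courty} N. Courty, R. Flamary, D. Tuia and A. Rakotomamonjy, ``Optimal transport for domain adaptation,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 39, 2017.
\bibitem{rakoto} A. Rakotomamonjy, M. Vono, H. J. Medina Ruiz and L. Ralaivola, ``Personalised federated learning on heterogeneous feature spaces,'' arXiv:2301.11447, 2023.
\bibitem{berardini} D. Berardini, V. P. Pastore and V. Murino, ``Distribution alignment for one-shot federated learning via optimal transport,'' arXiv:2606.16655, 2026.
\bibitem{cao} H. Cao, X. Guo, W. Tang and G. Wang, ``Sample complexity of transfer learning: An optimal transport approach,'' arXiv:2605.20545, 2026.
\bibitem{akt} M. Ajtai, J. Koml\'os and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol. 4, 1984.
\bibitem{ast} L. Ambrosio, F. Stra and D. Trevisan, ``A PDE approach to a 2-dimensional matching problem,'' \emph{Probab. Theory Related Fields}, vol. 173, 2019.
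\bibitem{bobkov} S. G. Bobkov and M. Ledoux, ``A simple Fourier analytic proof of the AKT optimal matching theorem,'' \emph{Ann. Appl. Probab.}, vol. 31, 2021.
\bibitem{hutter} J.-C. H\"utter and P. Rigollet, ``Minimax estimation of smooth optimal transport maps,'' \emph{Ann. Statist.}, vol. 49, 2021.
\bibitem{manole} T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman, ``Plugin estimation of smooth optimal transport maps,'' \emph{Ann. Statist.}, vol. 52, 2024.
\bibitem{snapshots} ``Learning near-identity transport from unlabelled particle snapshots,'' arXiv:2612.34155, 2026.
\bibitem{barron} A. R. Barron, ``Complexity regularization with application to artificial neural networks,'' in \emph{Nonparametric Functional Estimation and Related Topics}, Kluwer, 1991.
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
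\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol. 14, 1959.
\bibitem{stone} C. J. Stone, ``Optimal global rates of convergence for nonparametric regression,'' \emph{Ann. Statist.}, vol. 10, 1982.
\bibitem{massart} P. Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol. 18, 1990.
\end{thebibliography}
}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

Write $T=\nabla\varphi$. For $x$ and $z$ in the cube, put
\[
\varphi^*(z)=\langle T^{-1}z,z\rangle-\varphi(T^{-1}z),\qquad H(x,z)=\varphi(x)+\varphi^*(z)-\langle x,z\rangle .
\]
With $y=T^{-1}z$ we have $H(x,z)=\varphi(x)-\varphi(y)-\langle Ty,x-y\rangle$. Strong convexity and the Lipschitz bounds give
\[
\tfrac1{2\kappa^3}\|z-Tx\|^2\le H(x,z)\le\tfrac{\kappa^3}2\|z-Tx\|^2 .
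\]
Since also $H(x,z)=\varphi^*(z)-\varphi^*(Tx)-\langle x,z-Tx\rangle$, it follows that $\nabla\varphi^*=T^{-1}$. Define $\varphi'$, $\varphi'^*$ and $H'$ from $T'$ in the same way. Using $H(x,Tx)=H'(x,T'x)=0$, we obtain
\begin{equation}\label{eq:identity}
\int H'(x,Tx)\,p(x)\,dx+\int H(x,T'x)\,p'(x)\,dx=\int(\varphi'-\varphi)(p-p')+\int(\varphi'^*-\varphi^*)(q-q').
\end{equation}
The left side is at least $c\|T-T'\|_2^2$.

The fields $\nabla e_k/(\pi\|k\|)$, $k\ne0$, are orthonormal. For a Lipschitz function $u$ with coefficients $u_k$, integration by parts gives $\int\langle\nabla u,\nabla e_k\rangle=\pi^2\|k\|^2u_k$. Bessel's inequality then yields
\begin{equation}\label{eq:bessel}
\sum_k|k|^2u_k^2\le\|\nabla u\|_2^2 .
\end{equation}
By Cauchy--Schwarz, the right side of \eqref{eq:identity} is therefore at most
\[
\|T-T'\|_2\,\|p-p'\|_{-1}+\|T^{-1}-T'^{-1}\|_2\,\|q-q'\|_{-1}.
\]
At $z=Tx$ we have $\|T^{-1}z-T'^{-1}z\|\le\kappa\|T'x-Tx\|$. A change of variables gives $\|T^{-1}-T'^{-1}\|_2\lesssim\|T-T'\|_2$, and the proposition follows. \qed

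\subsection{Proof of Proposition~\ref{prop:code}}\label{app:code}

Given numbers $(u_k)_{k\in I_K}$, let $a_k$ be $u_kK/(\tau|k|)$ rounded toward zero. Then
\begin{equation}\label{eq:round}
\sum_{k\in I_K}\frac{(u_k-v^{K,\tau}(a)_k)^2}{|k|^2}\lesssim\tau^2K^{b-2},\qquad \Delta(a)\lesssim K^b+\sum_{k\in I_K}\frac{u_k^2}{\tau^2}.
\end{equation}
The first bound holds because each summand is at most $\tau^2/K^2$. For the second, use $1+|a_k|\le(K/|k|)(1+|u_k|/\tau)$, the inequality $2\log(1+x)\le1+x^2$, and
\[
\sum_{k\in I_K}\log\frac K{|k|}=\int_1^K\#\{k:1\le|k|\le y\}\,\frac{dy}y\lesssim K^b .
\]

Put $M=m^{1/b}$. The functions $e_k$ are uniformly bounded, so $\E(\hat p_k-p_k)^2\lesssim1/m$ for $|k|\le M$. Moreover $\sum_kp_k^2\lesssim1$, and there are $O(j^{b-1})$ frequencies with $|k|=j$. Hence, for every integer $0\le J\le M$,
\begin{equation}\label{eq:tail}
\E\sum_{|k|>J}\frac{(\hat p_k-p_k)^2}{|k|^2}\lesssim\frac1m\sum_{J<j\le M}j^{b-3}+M^{-2}.
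\end{equation}
Taking $J=0$ proves (i).

For (ii), note that $D(K)$ equals $1/(Km)$ for $b=1$, $\log(e+m/K^2)/m$ for $b=2$, and $m^{-2/b}$ for $b\ge3$. In each case the right side of \eqref{eq:tail} with $J=K$ is $O(D(K))$, and $K^{b-2}/m\le D(K)$. It remains to apply \eqref{eq:round} to $u=p-\hat p$ with $\tau=m^{-1/2}$.

For (iii), apply \eqref{eq:round} to $u=q$ with $\tau=K^{-b/2}$, using $\sum_kq_k^2\le\kappa^2$. The frequencies above $K$ contribute at most $\kappa^2/K^2$ to the squared error. \qed

\subsection{Three Lemmas}

The first two lemmas are standard \cite{barron,gill}. We prove them in the form that we need.

\begin{lemma}\label{lem:select}
Let $(g^\omega_{1:n})$ be a fixed countable family of $[0,1]$-valued predictors, with $\sum_\omega e^{-\Delta(\omega)}\le1$. Suppose that each client has $N/n$ samples, and let $\hat\omega$ minimize the sum of the $N$ squared errors plus $8\Delta(\omega)$. Then, for every $\omega$,
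\[
\E R(g^{\hat\omega})\le2R(g^\omega)+16\Delta(\omega)/N .
\]
\end{lemma}
\begin{proof}
For one sample $(X,Y)$ of client $i$, let $U=(Y-g_i^\omega(X))^2-(Y-f(\psi_i(X)))^2$. Then $|U|\le1$, the mean of $U$ is the client's excess loss, and $\E U^2\le4\E U$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\E e^{-U/8}\le e^{-\E U/16}$. Let $S(\omega)$ be the sum of the $N$ variables $U$. By independence,
\[
\E\sum_\omega\exp\bigl(NR(g^\omega)/16-S(\omega)/8-\Delta(\omega)\bigr)\le1 .
\]
Keep only the term $\hat\omega$ and apply Jensen's inequality. Together with the definition of $\hat\omega$, this gives
\[
N\,\E R(g^{\hat\omega})/16\le\E\bigl[S(\hat\omega)/8+\Delta(\hat\omega)\bigr]\le NR(g^\omega)/8+\Delta(\omega).\qedhere
\]
\end{proof}

From now on, $\theta$ denotes a finite random vector whose coordinates are independent, with density $\cos^2(\pi y/2)$ on $[-1,1]$. We write $\partial_u$ for the derivative with respect to $\theta$ in the direction $u$.

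\begin{lemma}\label{lem:vantrees}
Given $\theta$, draw $N$ independent pairs $(X,Y)$, where $X$ has density $p_\theta\asymp1$ on $[0,1]^d$ and $Y\mid X\sim\mathrm{Bernoulli}(g_\theta(X))$ with $1/4\le g_\theta\le3/4$. Assume that $p_\theta(x)$ and $g_\theta(x)$ are Lipschitz in $\theta$, uniformly in $x$. Assume also that, for almost every $\theta$ and all $u$,
\begin{equation}\label{eq:fisher}
N\|\partial_up_\theta\|_2^2\lesssim\|u\|^2\qquad\text{and}\qquad N\|\partial_ug_\theta\|_2^2\lesssim\|u\|^2 .
\end{equation}
Then every estimator $\hat g$, possibly randomized, satisfies
\[
\E\int(\hat g-g_\theta)^2p_\theta\gtrsim\int\bigl\|\E\nabla_\theta g_\theta(x)\bigr\|^2dx .
\]
If the labels are not observed, the second condition in \eqref{eq:fisher} is not needed.
\end{lemma}
\begin{proof}
We may assume that $0\le\hat g\le1$. Let $\Sigma_u$ be $\partial_u$ of the logarithm of the joint density of $\theta$ and the data. It is the sum of the prior score, which has variance $\pi^2\|u\|^2$, and $N$ terms that are independent and centered given $\theta$. Each of these has conditional second moment $O(\|\partial_up_\theta\|_2^2+\|\partial_ug_\theta\|_2^2)$, and the second summand is absent without labels. Thus $\E\Sigma_u^2\lesssim\|u\|^2$.

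Fix $x$. The prior density vanishes on the boundary, so integration by parts gives
\[
\E\bigl[(\hat g(x)-g_\theta(x))\Sigma_u\bigr]=\E\,\partial_ug_\theta(x).
\]
Take $u=\E\nabla_\theta g_\theta(x)$, so that the right side is $\|u\|^2$. Cauchy--Schwarz gives $\E(\hat g(x)-g_\theta(x))^2\gtrsim\|u\|^2$. Now integrate over $x$ and use $p_\theta\gtrsim1$.
\end{proof}

The third lemma contains the main construction. It perturbs the identity at all scales between $1/K$ and $m^{-1/b}$.

\begin{lemma}\label{lem:multiscale}
Let $K$ be an integer with $1\le K^b\le m$, and let $Q$ be uniform. There are $f\in\cF_L$ and a prior on $\Psi_b$ under which a client with $m$ labeled samples, who knows $f$ and $Q$, has Bayes risk
\[
\gtrsim\min\bigl\{1,\ (L^2D(K))^\beta,\ K^2D(K)\bigr\}.
\]
For unlabeled samples the same holds, for a possibly different $f$, with the last entry of the minimum omitted.
\end{lemma}
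\begin{proof}
\emph{An orthogonal family.} Let $\eta(0)=\eta'(0)=0$, and let $\eta''$ take the values $1,-1,-1,1,-1,1,1,-1$ on the eight consecutive intervals of length $1/8$ in $[0,1]$. The sets $\{0,3,5,6\}$ and $\{1,2,4,7\}$ have equal sizes, sums and sums of squares. Hence $\eta''$ is orthogonal to all polynomials of degree at most two. It follows that $\eta(1)=\eta'(1)=0$ and that $\eta'$ is orthogonal to affine functions. Extend $\eta$ by zero and put $\chi(x)=\prod_{l\le b}\eta(x_l)$. The gradient of $\chi$ is Lipschitz and vanishes outside $(0,1)^b$.

Let $h_j=8^{-j}/K$ for $0\le j\le J$, where $J$ is the largest integer with $mh_J^b\ge1$. For each $j$, partition $[0,1]^b$ into cubes of side $h_j$. For each of these cubes $a=x_a+[0,h]^b$, define
\[
\chi_a(x)=\gamma\,(mh^b)^{-1/2}\,h^2\,\chi\bigl((x-x_a)/h\bigr),
\]
where $\gamma>0$ is a small constant.

For any fixed partial derivative $\partial^\alpha$ of order one or two, the functions $\partial^\alpha\chi_a$ are orthogonal. This is clear for cubes with disjoint interiors. If $a'\subsetneq a$, choose $l$ with $\alpha_l\ge1$. On $a'$, the $l$th factor of $\partial^\alpha\chi_a$ is affine. The $l$th factor of $\partial^\alpha\chi_{a'}$ is a rescaled copy of $\eta'$ or $\eta''$, so the integral over $x_l$ vanishes.

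Put
\[
\sigma^2=\frac1m\sum_{j=0}^Jh_j^{2-b},\qquad V(x)=\sum_a\Bigl(\frac{\partial\chi_a}{\partial x_1}(x)\Bigr)^2 .
\]
The sum defining $\sigma^2$ is dominated by $j=0$ when $b=1$, has $J+1$ equal terms when $b=2$, and is dominated by $h_J\asymp m^{-1/b}$ when $b\ge3$. In all cases $\sigma^2\asymp D(K)$. By scaling, $V\le C\gamma^2\sigma^2$ everywhere and $\int V\ge c\gamma^2\sigma^2$.

\emph{The maps.} Let $T_\theta=\id+\sum_a\theta_a\nabla\chi_a$. Since $\sum_j(mh_j^b)^{-1/2}\le2$, the map $T_\theta-\id$ is $\frac12$-Lipschitz on $\R^b$ when $\gamma$ is small. So $T_\theta$ is a bijection of $\R^b$. It fixes every point outside the open cube, and its potential has Hessian between $\frac12I$ and $\frac32I$. Thus $T_\theta\in\cT_b$. Let $\psi_\theta$ apply $T_\theta$ to the first block and the identity to the others. The feature density is $p_\theta=\det\nabla T_\theta\asymp1$. By orthogonality,
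\[
m\|\partial_up_\theta\|_2^2\lesssim m\Bigl\|\sum_au_a\nabla^2\chi_a\Bigr\|_2^2=m\sum_au_a^2\|\nabla^2\chi_a\|_2^2\lesssim\|u\|^2 .
\]

\emph{The predictor.} For $y_0\in\{0,\sigma/2\}$, let $G=\{x:\dist(x_1-y_0,\sigma\Z)\ge\sigma/4\}$. These two sets cover the cube, so we can choose $y_0$ with $\int_GV\ge\frac12\int V$. Put
\[
A=\tfrac12\min\{1,(L\sigma)^\beta,K\sigma\},\qquad f(z)=\tfrac14+\tfrac A\sigma\dist(z_1-y_0,2\sigma\Z).
\]
In the unlabeled case, omit $K\sigma$ from the minimum. The function $f$ takes values in $[1/4,3/4]$. It belongs to $\cF_L$ because
\[
|f(z)-f(z')|\le A\min\{1,\|z-z'\|/\sigma\}\le A(\|z-z'\|/\sigma)^\beta .
\]
Let $g_\theta=f\circ\psi_\theta$. In the labeled case $A/\sigma\le K$, and every cube has side at most $1/K$. Orthogonality then gives
\[
m\|\partial_ug_\theta\|_2^2\le mK^2\sum_au_a^2\Bigl\|\frac{\partial\chi_a}{\partial x_1}\Bigr\|_2^2\lesssim\|u\|^2 .
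\]
So Lemma~\ref{lem:vantrees} applies with $N=m$ in both cases.

\emph{The risk.} Fix $x\in G$ with $V(x)>0$. The first coordinate of $\psi_\theta(x)-x$ has mean zero and variance at most $V(x)$. For small $\gamma$, Chebyshev's inequality shows that it is smaller than $\sigma/4$ in absolute value with probability at least $3/4$. On that event, the slope $\pm A/\sigma$ of $f$ is the same at $\psi_\theta(x)$ as at $x$. The expected slope therefore has absolute value at least $A/(2\sigma)$. The vector $\nabla_\theta g_\theta(x)$ is this random slope times the fixed vector $(\partial\chi_a/\partial x_1(x))_a$. Hence
\[
\int\|\E\nabla_\theta g_\theta(x)\|^2dx\ge\frac{A^2}{4\sigma^2}\int_GV\gtrsim A^2 .
\]
Since $\sigma^2\asymp D(K)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Suppose that $s=m/L^b\ge1$. The integer $K$ in \eqref{eq:tuning} has $m/K^b\asymp t$, and it satisfies
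\begin{equation}\label{eq:balance}
(L^2D(K))^\beta\asymp r(s),\qquad K^b/m\lesssim r(s)\lesssim K^2D(K).
\end{equation}
Indeed, for $b=1$ we have $L^2D(K)\asymp t/s^2=s^{-2/(1+\beta)}$ and $K^2D(K)=K/m\asymp1/t=r(s)$. For $b=2$ we have $L^2D(K)\asymp\log(e+s)/s$ and $K^2D(K)\asymp s^{-\beta}\log(e+s)$. For $b\ge3$ we have $L^2D(K)=s^{-2/b}$ and $K^2D(K)\asymp s^{-2\beta/b}$. In the last two cases, $K^b/m\asymp s^{-\beta}\le r(s)$.

\medskip\noindent\emph{Upper bound.} If $s<1$ or $mn<L^d$, the claimed rate is one and there is nothing to prove. Otherwise, consider the following candidate $\omega$. Take $\tilde f\in\mathcal N$ within $\varepsilon$ of $f$. Take $a_l$ from Proposition~\ref{prop:code}(iii), applied with $K_0$ to the $l$th block marginal of $Q$, whose density lies in $\cQ_b$. The $l$th component of $\psi_i$ pushes the $l$th block marginal of $P_i$ to that of $Q$, so we can take $a_{il}$ from Proposition~\ref{prop:code}(ii). This candidate depends only on the instance and on the first halves of the samples. By \eqref{eq:plug} and $m^{-2}\le D(K)$,
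\[
\E\|\tilde\psi_i-\psi_i\|_2^2\lesssim D(K)+K_0^{-2},\qquad \E\,\Delta(\omega)\lesssim K_0^d+nK^b .
\]
Pointwise, $|g_i^\omega-f\circ\psi_i|\le\varepsilon+(L\|\tilde\psi_i-\psi_i\|)^\beta$. Jensen's inequality and $(L/K_0)^\beta\le\varepsilon$ give
\[
\E R(g^\omega)\lesssim\varepsilon^2+(L^2D(K))^\beta .
\]
Apply Lemma~\ref{lem:select} conditionally on the first halves, and then take expectations:
\[
\E R(g^{\hat\omega})\lesssim\varepsilon^2+(L^2D(K))^\beta+\frac{K_0^d}{mn}+\frac{K^b}m .
\]
Since $K_0^d/(mn)\asymp\varepsilon^2$, the right side is $O(\varepsilon^2+r(s))$ by \eqref{eq:balance}.

\medskip\noindent\emph{Lower bound: the second term.} The class $\cF_L$ grows with $L$. If $s<1$, we may therefore decrease $L$ to $m^{1/b}$, which gives $s=1$ and $r(s)\asymp1$. So assume $s\ge1$. Draw the $n$ maps independently from the prior of Lemma~\ref{lem:multiscale}, with $K$ as in \eqref{eq:tuning}. The other clients' data are independent of the map and the data of client $i$, so they serve only as randomization. The lemma and \eqref{eq:balance} bound the risk of every client from below by $c\min\{1,r(s)\}$.

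\medskip\noindent\emph{Lower bound: the first term.} Let $Q$ be uniform and let every map be the identity. For $N=mn$, put
\begin{equation}\label{eq:grid}
h=\bigl\lceil(NL^{2\beta})^{1/(2\beta+d)}\bigr\rceil^{-1},\qquad A=\tfrac12\min\{1,(Lh)^\beta\},\qquad w(y)=(\tfrac12-\|y\|)_+ .
\end{equation}
Then $Nh^dA^2\le1$ and $A^2\asymp\min\{1,(L^d/N)^{2\beta/(2\beta+d)}\}$. Partition $[0,1]^d$ into cubes of side $h$ with centers $x_a$. On the cube with center $x_a$, set $f_\theta(x_a+hy)=\frac12+\frac A2\theta_aw(y)$. This function is $(A/h)$-Lipschitz and has oscillation at most $A$, so it lies in $\cF_L$. Its values are in $[1/4,3/4]$, and $N\|\partial_uf_\theta\|_2^2\le\|u\|^2$. Lemma~\ref{lem:vantrees}, applied to each $\hat g_i$, gives $R^*\gtrsim A^2$. The two lower bounds together prove the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:labels}}\label{app:labels}

The labeled lower bound was proved in Appendix~\ref{app:main}, where $f$ and $Q$ were fixed. For the labeled upper bound we may assume $s\ge1$. Use \eqref{eq:estimator} with $n=1$, replacing $\tilde f$ and the shared coefficient sequences by their true values. Only the personal vectors then need a code. The same proof bounds the risk by a constant times $(L^2D(K))^\beta+K^b/m\lesssim r(s)$.

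The unlabeled lower bound is Lemma~\ref{lem:multiscale} with $K=1$, because $D(1)=\rho_b(m)$. For the upper bound, let $\tilde\psi$ act on each block by $\mathsf T(\hat p,q)$, where $q$ is the known marginal of that block. Proposition~\ref{prop:code}(i) and \eqref{eq:plug} give $\E\|\tilde\psi-\psi\|_2^2\lesssim\rho_b(m)$. By Jensen's inequality, the predictor $f\circ\tilde\psi$ has risk $O((L^2\rho_b(m))^\beta)$. Its risk is also at most one. \qed

\subsection{Proof of Proposition~\ref{prop:twist}}\label{app:twist}

Each function $f\circ\psi_i$ lies in $\cF_{\kappa L}$. For $\varepsilon\le1$, Lemma~\ref{lem:select} shows that local least squares over an $\varepsilon$-net of this class has risk $O(\varepsilon^2+L^d\varepsilon^{-d/\beta}/m)$. Optimizing $\varepsilon$ gives the upper bound.

For the lower bound, take $h$, $A$ and $w$ from \eqref{eq:grid} with $N=m$, and use the same partition into cubes. Let $Q$ be uniform and let $f(z)=\frac14+\frac Ah\dist(z_1,2h\Z)$. Then $f\in\cF_L$, and $f$ is affine on each cube. Let $O_\alpha$ be the rotation by the angle $\alpha$ in the first two coordinates. On the cube with center $x_a$, define
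\[
\psi_\theta(x_a+hy)=x_a+h\,O_{\theta_aw(y)}\,y .
\]
This map is the identity outside the inscribed balls, and inside them it rotates each concentric sphere rigidly. It therefore preserves volume, so $p_\theta=1$. It is $\frac32$-Lipschitz, and its inverse is $\psi_{-\theta}$. Moreover,
\[
g_\theta(x_a+hy)=f(x_a)\pm A\bigl(y_1\cos(\theta_aw(y))-y_2\sin(\theta_aw(y))\bigr).
\]
Hence $m\|\partial_ug_\theta\|_2^2\le mh^dA^2\|u\|^2\le\|u\|^2$. By the symmetry of $\theta_a$,
\[
\|\E\nabla_\theta g_\theta(x_a+hy)\|=A\,w(y)\,|y_2|\,\E\cos(\theta_aw(y))\ge A\,w(y)\,|y_2|/2 .
\]
Give the clients independent copies of $\theta$. Lemma~\ref{lem:vantrees} bounds each client's risk from below by $cA^2$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:fedot}}\label{app:fedot}

In this proof $K=\lceil L\rceil$. Taking the constant in the hypothesis $1\le L\le cm^{1/4}$ small makes $m$ as large, and $Km^{-1/4}$ as small, as we need. Let $Q$ be uniform on $[0,1]$, let every true map be the identity, and let
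\[
f(x)=\tfrac14+\tfrac K2\dist\bigl(x,\tfrac2K\Z\bigr).
\]
This function is $L$-Lipschitz. On each \emph{cell} $[l/K,(l+1)/K]$ it is affine and runs between $1/4$ and $3/4$. Let $G$ be the union of the middle halves of the cells. Then $G$ has measure $1/2$, and $3/8\le f\le5/8$ on $G$.

Write $\xi=Y-f(X)$. Let $\hat\E_i$ denote the average over the sample of client $i$, and let $\hat F_i$ be its empirical distribution function. For a feasible point of \eqref{eq:fedot}, put $v_i=\bar f\circ\bar\psi_i-f$. Its risk is $R=\frac1n\sum_i\|v_i\|_2^2$, and its training loss exceeds that of the true predictor by
\[
S=\frac1n\sum_i\hat\E_i\bigl[v_i^2-2\xi v_i\bigr].
\]
Call the point \emph{accurate} if $R\le\epsilon^2K^2/m$, where the constant $\epsilon\in(0,1)$ will be chosen last. We use five events, each of probability at least $0.9$.

\medskip\noindent\emph{Step 1: accurate points fit little of the label noise.} Let $\zeta_{ik}=\hat\E_i[\xi e_k]$ for $k\ge0$, so that $\E\zeta_{ik}^2\le1/(4m)$. Put $H=\sqrt m/\epsilon$. By Markov's inequality, with probability at least $0.9$,
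\[
\frac1n\sum_i\sum_{k\ge0}\frac{\zeta_{ik}^2}{1+k^2/H^2}\le\frac{10H}m .
\]
Each $v_i$ is $2\kappa K$-Lipschitz, so its cosine series $\sum_kv_{ik}e_k$ converges uniformly. For an accurate point, \eqref{eq:bessel} gives
\[
\frac1n\sum_i\sum_{k\ge0}\Bigl(1+\frac{k^2}{H^2}\Bigr)v_{ik}^2\le(1+4\kappa^2)\frac{\epsilon^2K^2}m .
\]
Apply Cauchy--Schwarz to $\hat\E_i[\xi v_i]=\sum_kv_{ik}\zeta_{ik}$. On the event above, every accurate point satisfies
\begin{equation}\label{eq:step1}
S\ge-C_1\sqrt\epsilon\,Km^{-3/4},
\end{equation}
where $C_1$ does not depend on $\epsilon$.

\medskip\noindent\emph{Step 2: accurate points have a large transport cost.} Fix $\lfloor n/2\rfloor\ge n/3$ disjoint pairs of clients. Give the product of the set of pairs with $[0,1]$ its uniform probability measure. For a pair $(i,i')$, the variable $\sqrt m(\hat F_i(x)-\hat F_{i'}(x))$ converges in law to $N(0,2x(1-x))$. Hence there is an absolute constant $\alpha\in(0,1)$ such that, for large $m$, the set
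\[
\mathcal B=\bigl\{((i,i'),x):\ |\hat F_i(x)-\hat F_{i'}(x)|<\alpha/\sqrt m\bigr\}
\]
has expected measure at most $1/80$. With probability at least $0.9$, its measure is at most $1/8$.

Take an accurate point. For a pair $(i,i')$, let $T=\bar\psi_{i'}^{-1}\circ\bar\psi_i$. This is an increasing bijection of $[0,1]$ with slopes in $[\kappa^{-2},\kappa^2]$. Because the two clients share $\bar f$, we have $(f+v_{i'})\circ T=f+v_i$. Thus
\[
u:=f\circ T-f=v_i-v_{i'}\circ T .
\]
At least three quarters of the pairs satisfy $\|v_i\|_2^2+\|v_{i'}\|_2^2\le12R$. Consider such a pair. It has $\|u\|_2^2\le C\epsilon^2K^2/m$. The function $u$ is $\kappa^2K$-Lipschitz, so $\|u\|_\infty\ge1/16$ would imply $\|u\|_2^2\gtrsim1/K$. Since $K^3\le m$, a small enough $\epsilon$ forces $\|u\|_\infty<1/16$.

We claim that $T$ keeps every point of $G$ in its own cell. At $l/K$ the function $f$ takes an extreme value. Since $|u(l/K)|<1/16$, there is an integer $j(l)\in\{0,\dots,K\}$ of the same parity as $l$ with $|T(l/K)-j(l)/K|<1/(8K)$. The sequence $j(0),\dots,j(K)$ is nondecreasing and alternates in parity. It is therefore strictly increasing, and $j(l)=l$. By monotonicity, for $x\in G$ the point $Tx$ lies within $1/(8K)$ of the cell of $x$. If it were outside that cell, $f(Tx)$ would be within $1/16$ of $1/4$ or $3/4$. This would give $|u(x)|\ge1/16$, a contradiction. The claim follows.

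Consequently $|Tx-x|=2|u(x)|/K$ on $G$. Put $\delta=\alpha/(32\sqrt m)$. For small $\epsilon$, Markov's inequality shows that $|Tx-x|\le\delta$ on a subset of $G$ of measure at least $1/3$. So the set of all $((i,i'),x)$ with $|Tx-x|\le\delta$ has measure at least $1/4$, and its part outside $\mathcal B$ has measure at least $1/8$. On that part,
\[
|\hat F_i(x)-\hat F_{i'}(Tx)|\ge\frac\alpha{\sqrt m}-\hat P_{i'}\bigl([x-\delta,x+\delta]\bigr).
\]
The last term has integral at most $2\delta$ over $x$. Hence the average over pairs of $\int|\hat F_i-\hat F_{i'}\circ T|$ is at least $\alpha/(16\sqrt m)$.

On the line, $W_1$ is the $L^1$ distance between distribution functions. The substitution $z=\bar\psi_i(x)$ gives
\[
W_1\bigl((\bar\psi_i)_\#\hat P_i,(\bar\psi_{i'})_\#\hat P_{i'}\bigr)\ge\frac1\kappa\int_0^1|\hat F_i-\hat F_{i'}\circ T| .
\]
By the triangle inequality, $n\cW_1$ is at least the sum of these distances over the pairs. So every accurate point satisfies
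\begin{equation}\label{eq:step2}
\cW_2\ge\cW_1\ge c_2/\sqrt m,\qquad c_2=\alpha/(48\kappa).
\end{equation}

\medskip\noindent\emph{Step 3: a point that fits both kinds of noise.} We keep the true $f$ and construct maps $\psi_i^\circ$. Their coarse part follows the empirical distribution function, and their fine part follows the label noise. The constants in this step do not depend on $\epsilon$.

The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that the empirical distribution function $\hat F$ of $N$ uniform points satisfies $\Pr(\|\hat F-\id\|_\infty>y)\le2e^{-2Ny^2}$. In particular, $\E\|\hat F-\id\|_\infty^4\lesssim N^{-2}$. Let $B\le m$ be an integer, and let $\tilde F_i$ interpolate $\hat F_i$ linearly between the multiples of $1/B$. Apply the moment bound in each of the $B$ intervals, conditionally on the number of points in it, and sum. This gives $\E\|\hat F_i-\tilde F_i\|_\infty^4\lesssim1/(Bm^2)$.

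Set $a_i=\tilde F_i-\id$ if $\|\hat F_i-\id\|_\infty\le B/\sqrt m$, and $a_i=0$ otherwise. The two fourth-moment bounds yield
\[
\E\|\hat F_i-\id-a_i\|_\infty^2\lesssim(B^{-1/2}+B^{-2})/m .
\]
Fix $B$, depending only on $\kappa$, so that with probability at least $0.9$,
\begin{equation}\label{eq:coarse}
\frac1n\sum_i\|\hat F_i-\id-a_i\|_\infty^2\le\frac{c_2^2}{9m}.
\end{equation}
The function $a_i$ vanishes at $0$ and $1$ and is bounded by $B/\sqrt m$. Its slopes are at most $2B^2/\sqrt m\le1/4$ in absolute value.

Next choose $h$ between $c_2/(6\sqrt m)$ and $c_2/(3\sqrt m)$ such that $1/(4Kh)$ is an integer. Split $G$ into $1/(2h)$ intervals $I$ of length $h$. Let $\Lambda_I(x)=\frac14\dist(x,\R\setminus I)$, let $s_I$ be the sign of the slope of $f$ on $I$, and let $s_{iI}\in\{-1,1\}$ be the sign of $\hat\E_i[\xi\Lambda_I]$. Define
\[
\psi_i^\circ=\id+a_i+\sum_Is_I\,s_{iI}\,\Lambda_I .
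\]
This map fixes $0$ and $1$ and has slopes in $[1/2,3/2]$, so it is feasible. Almost surely, $\hat F_i$ pushes $\hat P_i$ to the uniform law on $\{1/m,2/m,\dots,1\}$. Hence
\[
W_2\bigl(Q,(\psi_i^\circ)_\#\hat P_i\bigr)\le\|\hat F_i-\id-a_i\|_\infty+h+1/m .
\]
On the event \eqref{eq:coarse}, for large $m$, we conclude that
\begin{equation}\label{eq:step3a}
\cW_1(\psi^\circ_{1:n})\le\cW_2(\psi^\circ_{1:n})\le c_2/\sqrt m .
\end{equation}

It remains to bound the value $S^\circ$ of $S$ at this point. We may assume $B/\sqrt m+h\le1/(4K)$, so that neither $\id+a_i$ nor $\psi_i^\circ$ moves a point of $G$ out of its cell. Therefore
\[
f\circ\psi_i^\circ-f=v_i^0+\frac K2\sum_Is_{iI}\Lambda_I,\qquad\text{where }v_i^0=f\circ(\id+a_i)-f .
\]
Both $f\circ\psi_i^\circ-f$ and $v_i^0$ are bounded by $KB/\sqrt m$. With $U_i=\sum_I|\hat\E_i[\xi\Lambda_I]|$, we get
\[
S^\circ\le\frac{K^2B^2}m+\frac2n\sum_i\bigl|\hat\E_i[\xi v_i^0]\bigr|-\frac Kn\sum_iU_i .
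\]
The function $v_i^0$ depends only on the features, so $\E|\hat\E_i[\xi v_i^0]|\le KB/m$. With probability at least $0.9$, the middle term is thus at most $20KB/m$.

The variable $\Gamma=(m/h)\hat\E_i[\xi\Lambda_I]$ is a sum of $m$ independent centered terms bounded by one, and $\E\Gamma^2\asymp mh\ge1$. Hence $\E\Gamma^4\lesssim(mh)^2$, and H\"older's inequality gives $\E|\Gamma|\ge(\E\Gamma^2)^{3/2}/(\E\Gamma^4)^{1/2}\gtrsim\sqrt{mh}$. Summing over $I$ yields $\E U_i\gtrsim\sqrt{h/m}\asymp m^{-3/4}$. Replacing one sample changes $U_i$ by at most $h/m$, so the Efron--Stein inequality gives $\operatorname{Var}U_i\le h^2/m\le m^{-2}$. By Chebyshev's inequality, for large $m$ we have $\frac1n\sum_iU_i\ge2c_3m^{-3/4}$ with probability at least $0.9$, where $c_3>0$ depends only on $\kappa$. When $Km^{-1/4}$ is small enough, these bounds give
\begin{equation}\label{eq:step3b}
S^\circ\le-c_3Km^{-3/4}.
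\end{equation}

\medskip\noindent\emph{Step 4: comparison.} Choose $\epsilon$ small enough for Step 2 and such that $C_1\sqrt\epsilon<c_3$. The five events hold together with probability at least $1/2$. On their intersection, \eqref{eq:step1} and \eqref{eq:step3b} show that $(f,\psi^\circ_{1:n})$ has strictly smaller training loss than every accurate point. By \eqref{eq:step2} and \eqref{eq:step3a}, its transport cost is no larger, for either value of $\nu$. So no accurate point minimizes \eqref{eq:fedot}, whatever the value of $\lambda\ge0$. Every minimizer therefore has $R>\epsilon^2K^2/m\ge\epsilon^2L^2/m$. \qed

\end{document}
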